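# An ℓ¹ criterion for the convergence of shadows of quasi-Fejér sequences, with application to variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a nonempty closed convex subset of a real Hilbert space $H$. If the squared distances from a sequence to the points of $S$ increase by at most a summable error, the same for all points, then its metric projections onto $S$ (its shadows) converge strongly. We determine the sets for which this remains true when the error may depend on the point. It does if and only if no bounded linear operator from $H$ to $\ell^2$ maps the linear span of $S-S$ onto $\ell^1$. For every other set, the shadows can fail to converge even weakly. The criterion holds for affine sets, ellipsoids and box constraints in $L^2$. It fails for the infinite-dimensional $\ell^1$ and nuclear-norm balls, and it fails for the total variation ball of $L^2((0,1)^d)$ exactly when $d\ge2$. We apply it to an extragradient method with a conjugate gradient-type direction, run with monotone, uniformly Lipschitz approximations of the operator that converge pointwise and have summable errors at each solution. The same criterion identifies the solution sets for which the weak limit of this method is always the limit of its shadows.

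*2020 Mathematics Subject Classification.* 47J25, 65K15, 46B15.

*Key words and phrases.* Quasi-Fejér sequence; metric projection; extragradient method; variational inequality.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $W:C\to H$ be monotone and $L$-Lipschitz. Consider the variational inequality problem

$$\text{find } x^*\in C \text{ such that } \langle W(x^*),v-x^*\rangle\ge0\quad\forall v\in C, \tag{1.1}$$

and suppose that its solution set $S=\mathrm{VIP}(W,C)$ is nonempty. For $\lambda\in(0,1/L)$, Korpelevich's extragradient method [10],

$$y_j=P_C(x_j-\lambda W(x_j)),\qquad x_{j+1}=P_C(x_j-\lambda W(y_j)),$$

converges weakly to a solution. This solution is the strong limit of the *shadows* $P_Sx_j$. The reason is that the iterates are Fejér monotone, and the shadows of any Fejér monotone sequence converge strongly; see [4, Theorem 2.16] and [14, Lemma 3.2].

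Arzuka, Chaipunya and Kumam [3] added a conjugate gradient-type direction to the first step. To identify the limit of the resulting method, they proved in [3, Lemma 3.4] that the shadows converge strongly as soon as

$$\|x_{j+1}-w\|^2\le\|x_j-w\|^2+\alpha_j\quad\forall w\in S,\qquad \sum_j\alpha_j<\infty. \tag{1.2}$$

In the terminology of Combettes [7], such a sequence is quasi-Fejér of type II. Results of this kind also appear in [7, Section 3], in [8, Proposition 4.2] for variable metrics, and in quantitative form in [13].

Weak convergence proofs need less than (1.2). They treat one solution at a time, so it suffices that every $w\in S$ has its own nonnegative errors:

$$\|x_{j+1}-w\|^2\le\|x_j-w\|^2+\alpha_j(w),\qquad \sum_j\alpha_j(w)<\infty. \tag{1.3}$$

This is type III in [7]; see [2] for a comparison of these notions.

Arakcheev and Bauschke [1] studied the still larger class of Opial sequences, for which $\lim_j\|x_j-w\|$ exists for each $w\in S$. They showed that the shadows of such sequences converge strongly if $S$ is boundedly compact and weakly if $S$ is affine. They also showed that the shadows need not converge weakly when $S$ is the unit ball of a hyperplane [1, Corollary 3.9, Theorem 3.12, Example 3.13].

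**Remark 1.1.** *The proof of [3, Lemma 3.4] applies (1.2) at the moving point $w=P_Sx_j$, so it does not work under (1.3). Nor does (1.3) reduce to (1.2) on bounded sets. If $\{e_n\}$ is orthonormal, then $x_j=\sum_{n\le j}e_n/n$ satisfies (1.3) on the unit ball, while (1.2) would force $\alpha_j\ge 2/(j+1)$.*

We therefore ask: **for which sets $S$ does the lemma survive when the errors depend on the point?** To our knowledge, this question has not been considered. We answer it for all nonempty closed convex sets. The answer depends only on the linear span of $S-S$, taken without closure, and the only obstacle is that this span may have $\ell^1$ as a continuous linear image. In particular, for affine sets and balls, where the shadows of Opial sequences need not converge strongly, those of type III sequences always do.

Our use of blocks of increments and of subsequences follows the classical technique of Bessaga and Pełczyński [6], and our condition is a relative of Pełczyński's property (V\*) [12].

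Section 2 collects the tools, and Section 3 proves the criterion. Section 4 decides it for several standard sets. Section 5 shows that it is also the exact condition for identifying the limit of an inexact version of the method of [3]. Section 6 concludes.

## 2. Preliminaries

Throughout, $S$ is a nonempty closed convex subset of $H$, and

$$V=\operatorname{span}(S-S),$$

with no closure taken. We regard $\ell^1$ as a subset of $\ell^2$ and write $\delta_n$ for the standard unit vectors. We use the following properties of the metric projection [5]:

- **(P1)** $\langle x-P_Sx,w-P_Sx\rangle\le0$ for $w\in S$.
- **(P2)** $\|P_Sx-P_Sx'\|^2\le\langle x-x',P_Sx-P_Sx'\rangle$.
- **(P3)** $\|P_Sx-w\|^2\le\|x-w\|^2-\|x-P_Sx\|^2$ for $w\in S$.

**Definition 2.1.** *A sequence is of type III with respect to $S$ if (1.3) holds for every $w\in S$. The set $S$ has the shadow property if $\{P_Sx_j\}$ converges strongly for every such sequence.*

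Fix $z\in S$ and put

$$B=\{w-z: w\in S,\ \|w-z\|\le1\},\qquad K=B-B,\qquad \sigma(x)=\max_{v\in K}\langle x,v\rangle .$$

The set $K$ is convex, symmetric and weakly compact. It contains $B$ and lies in the ball of radius $2$. Thus $\sigma$ is a weakly lower semicontinuous seminorm with $\sigma(x)\le2\|x\|$. By convexity,

$$w-z\in\max\{1,\|w-z\|\}\,B\quad\forall w\in S. \tag{2.4}$$

Hence $V=\bigcup_{t>0}tK$. In particular, for each $v\in V$ there is $t_v$ such that $|\langle x,v\rangle|\le t_v\sigma(x)$ for all $x\in H$.

**Lemma 2.1.** *A sequence $\{x_j\}$ is of type III if and only if $\{\|x_j-w\|^2\}$ has bounded variation for every $w\in S$. In that case $\{x_j\}$ is bounded, and $\sum_j|\langle x_{j+1}-x_j,v\rangle|<\infty$ for all $v\in V$.*

*Proof.* A nonnegative sequence has bounded variation if and only if the positive parts of its increments are summable. This gives the equivalence and the boundedness. For $w,w'\in S$, the quantity $\|x_j-w'\|^2-\|x_j-w\|^2$ equals $2\langle x_j,w-w'\rangle$ plus a constant. The last claim follows by linearity. □

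**Lemma 2.2.** *If $R\ge1$ and $\|x-z\|,\|x'-z\|\le R$, then $\|P_Sx-P_Sx'\|^2\le2R\,\sigma(x-x')$.*

*Proof.* By (P3) and (2.4), both $P_Sx-z$ and $P_Sx'-z$ lie in $RK$. Now apply (P2). □

**Lemma 2.3.** *Suppose that $p(v)=\sum_n|\langle a_n,v\rangle|$ is finite on $V$. Then $p$ is bounded on every nonempty closed bounded convex set $F\subset V$.*

*Proof.* The sets $F_N=\{v\in F:p(v)\le N\}$ are closed and cover $F$. By Baire's theorem, some $F_N$ has an interior point $v_0$ relative to $F$. Since $F$ is bounded and convex, there is $t\in(0,1]$ with $v_0+t(v-v_0)\in F_N$ for all $v\in F$. Hence $p(v)\le N+2N/t$ on $F$. □

**Definition 2.2.** *An obstruction is a bounded sequence $\{a_n\}\subset H$ such that*

$$\sum_n|\langle a_n,v\rangle|<\infty\quad\forall v\in V,\qquad\text{and}\qquad \inf_n\sigma(a_n)>0 .$$

Passing to a subsequence or changing signs preserves this property.

## 3. Convergence

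We first put an obstruction into a normal form.

**Lemma 3.1.** *If an obstruction exists, then there is an orthonormal obstruction $\{e_n\}$ such that the map $Tv=(\langle v,e_n\rangle)_n$ satisfies $T(V)=\ell^1$.*

*Proof.* Let $\{a_n\}$ be an obstruction. Projecting it onto the closure of $V$ changes neither condition in Definition 2.2. After this projection, $a_n\rightharpoonup0$. The norms $\|a_n\|\ge\sigma(a_n)/2$ are bounded above and away from zero, so we may also assume $\|a_n\|=1$.

Given orthonormal vectors $e_1,\dots,e_{k-1}$, choose $n_k>n_{k-1}$ so that the projection of $a_{n_k}$ onto their span has norm at most $2^{-k-1}$. The Gram–Schmidt step gives a unit vector $e_k$, orthogonal to the previous ones, with $\|e_k-a_{n_k}\|\le2^{-k}$. After discarding finitely many terms, we have an orthonormal obstruction $\{e_n\}$. Let $c=\inf_n\sigma(e_n)>0$.

Choose $v_n\in K$ with $\langle e_n,v_n\rangle\ge c$. Along a subsequence, $v_n\rightharpoonup v\in K$. Then $u_n=(v_n-v)/2$ lies in $K$, tends weakly to $0$, and satisfies $\langle e_n,u_n\rangle\ge c/4$ for large $n$. Both $\{e_n\}$ and $\{u_n\}$ are weakly null, so we can pass inductively to a further subsequence and relabel it so that

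$$c/4\le\langle e_n,u_n\rangle\le2,\qquad |\langle e_m,u_n\rangle|\le 2^{-m}c/8\quad(m\ne n).$$

Define $T$ from this subsequence. Clearly $T(V)\subset\ell^1$.

For $t\in\ell^1$, the vector $Ut=\sum_nt_nu_n$ lies in $\|t\|_1K\subset V$. As an operator on $\ell^1$, $TU$ is the sum of a diagonal operator with entries in $[c/4,2]$ and an operator of norm at most $c/8$. It is therefore invertible, and $T(V)=\ell^1$. □

The next lemma finds a point of $S$ at which an obstruction is visible in the weak topology.

**Lemma 3.2.** *Let $\{e_n\}$ be an orthonormal obstruction. After changing the signs of some $e_n$, there is $\bar w\in S$ such that $P_S(\bar w+e_n)$ does not converge weakly to $\bar w$.*

*Proof.* We have $\sigma(e_n)=\max_{b\in B}\langle e_n,b\rangle+\max_{b\in B}\langle -e_n,b\rangle$. So we can choose the signs, a number $c>0$ and vectors $b_n\in B$ with $\langle e_n,b_n\rangle\ge2c$. Put

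$$p(v)=\sum_n|\langle e_n,v\rangle|,\qquad \Phi(w)=p(w-z)-\frac{c^2}{2}\|w-z\|^2\quad(w\in S).$$

By Lemma 2.3 and (2.4), $p(w-z)\le M\max\{1,\|w-z\|\}$ for some $M$. Hence $\sup_S\Phi<\infty$. Choose $\bar w\in S$ with

$$\Phi(\bar w)>\sup_S\Phi-c^2/2 . \tag{3.5}$$

Suppose that $g_n=P_S(\bar w+e_n)-\bar w\rightharpoonup0$. By (P1),

$$\langle e_n-g_n,\,w-\bar w-g_n\rangle\le0\quad\forall w\in S .$$

Taking $w=\bar w$ gives $\|g_n\|^2\le\langle e_n,g_n\rangle$, and so $\|g_n\|\le1$. Taking $w=z+b_n$ and using $e_n-g_n\rightharpoonup0$ gives

$$2c\le\langle e_n,b_n\rangle\le\langle g_n,b_n\rangle+\langle e_n,g_n\rangle+o(1)\le2\|g_n\|+o(1).$$

Therefore $\liminf_n\langle e_n,g_n\rangle\ge c^2$.

For $n>N$, keep only the first $N$ terms and the $n$-th term of the series defining $p(\bar w+g_n-z)$. Letting $n\to\infty$ and then $N\to\infty$, we obtain

$$\liminf_n p(\bar w+g_n-z)\ge p(\bar w-z)+c^2 .$$

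Also $\|\bar w+g_n-z\|^2\le\|\bar w-z\|^2+1+o(1)$. Thus $\liminf_n\Phi(\bar w+g_n)\ge\Phi(\bar w)+c^2/2$. Since $\bar w+g_n\in S$, this contradicts (3.5). □

We can now prove the main result.

**Theorem 3.1.** *For a nonempty closed convex subset $S$ of a real Hilbert space $H$, the following are equivalent.*

1. *$S$ has the shadow property.*
2. *$\{P_Sx_j\}$ converges weakly for every sequence $\{x_j\}$ of type III with respect to $S$.*
3. *No bounded linear operator $T:H\to\ell^2$ satisfies $T(\operatorname{span}(S-S))=\ell^1$.*
4. *No orthonormal sequence $\{e_n\}$ satisfies $\{(\langle v,e_n\rangle)_n:v\in\operatorname{span}(S-S)\}=\ell^1$.*
5. *There is no obstruction.*

*If these conditions hold and a type III sequence converges weakly to $x^*$, then its shadows converge strongly to $P_Sx^*$.*

*Proof.* (5)⇒(1). Let $\{x_j\}$ be of type III. We claim that it is Cauchy for the seminorm $\sigma$. Otherwise there are $c>0$ and indices $j_1<m_1<j_2<m_2<\cdots$ such that $a_n=x_{m_n}-x_{j_n}$ satisfies $\sigma(a_n)\ge c$. By Lemma 2.1, $\{a_n\}$ is bounded and

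$$\sum_n|\langle a_n,v\rangle|\le\sum_j|\langle x_{j+1}-x_j,v\rangle|<\infty\quad\forall v\in V .$$

So $\{a_n\}$ is an obstruction, contrary to (5). This proves the claim, and Lemma 2.2 shows that $\{P_Sx_j\}$ is Cauchy in norm.

If moreover $x_j\rightharpoonup x^*$, then $\sigma(x_j-x^*)\le\liminf_m\sigma(x_j-x_m)\to0$. Lemma 2.2 then gives the last assertion of the theorem.

(1)⇒(2) is immediate.

(2)⇒(5). Suppose that an obstruction exists. Take $\{e_n\}$ and $\bar w$ from Lemmas 3.1 and 3.2, and let $M=\sup_{v\in K}\sum_n|\langle e_n,v\rangle|<\infty$. Choose disjoint sets $I_n\subset\mathbb N$ with $|I_n|=4^n$, and put

$$f_n=2^{-n}\sum_{m\in I_n}e_m .$$

Then $\|f_n\|=1$ and $\sigma(f_n)\le2^{-n}M$. In particular, $\sum_n|\langle f_n,v\rangle|<\infty$ for $v\in V$, and $P_S(\bar w+f_n)\to\bar w$ by Lemma 2.2.

We now interlace two sequences, as in [1, Example 3.13]. Let $\{x_j\}$ be

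$$\bar w+e_1,\quad\bar w+f_1,\quad\bar w+e_2,\quad\bar w+f_2,\quad\dots$$

For $w\in S$,

$$\|x_j-w\|^2=1+\|\bar w-w\|^2+2\langle x_j-\bar w,\bar w-w\rangle .$$

The last term is absolutely summable in $j$, because $\bar w-w\in V$. So $\{x_j\}$ is of type III. One subsequence of its shadows converges to $\bar w$, while another does not converge weakly to $\bar w$. Hence (2) fails.

(5)⇒(3). Suppose that $T(V)=\ell^1$, and put $a_n=T^*\delta_n$. This sequence is bounded, and $\sum_n|\langle a_n,v\rangle|=\|Tv\|_1<\infty$ on $V$. By (5), $\sigma(a_n)\to0$. Choose $n_1<n_2<\cdots$ with $\sigma(a_{n_k})\le4^{-k}$. Then $|(Tv)_{n_k}|\le t_v4^{-k}$ for every $v\in V$. So the element $\sum_k2^{-k}\delta_{n_k}$ of $\ell^1$ is not in $T(V)$, a contradiction.

(3)⇒(4) follows from Bessel's inequality, and (4)⇒(5) is Lemma 3.1. □

The same tools decide when the sequences themselves must converge. The classical sufficient condition is that $S$ has an interior point; see [5, Proposition 5.10] and [7, Section 3].

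**Corollary 3.1.** *Every sequence of type III with respect to $S$ converges strongly if and only if $\operatorname{span}(S-S)=H$.*

*Proof.* Suppose that $V=H$. By Baire's theorem $K$ is a neighbourhood of $0$, so $\sigma$ is an equivalent norm. Condition (4) holds, because the coefficient map of an orthonormal sequence takes $H$ onto $\ell^2$. By the proof of (5)⇒(1), every type III sequence is Cauchy.

Suppose that $V\ne H$. Then $K$ contains no ball about $0$. By separation, there are unit vectors $f_n$ with $\sigma(f_n)\le2^{-n}$. The sequence $z+f_1,\ z-f_1,\ z+f_2,\ z-f_2,\dots$ is of type III, by the computation in the proof of (2)⇒(5), and it does not converge. □

**Remark 3.1.** *For Opial sequences, the sufficient condition of [1, Corollary 3.9] is also necessary. If $S$ is not boundedly compact, it contains a weakly convergent sequence with convergent norms and no strong limit. This is an Opial sequence that equals its own shadow. So strong convergence of shadows is guaranteed for every set under (1.2), exactly for the sets of Theorem 3.1 under (1.3), and exactly for boundedly compact sets under the Opial condition.*

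## 4. Examples

**Example 4.1.** *If $V=A(Z)$ for a reflexive Banach space $Z$ and a bounded linear operator $A:Z\to H$, then $S$ has the shadow property.*

Indeed, if $T(V)=\ell^1$, then $TA:Z\to\ell^1$ is onto, and it is bounded by the closed graph theorem. This would make $\ell^1$ reflexive. The example covers:

- every $S$ for which $V$ is closed, including affine sets, sets with an interior point relative to their closed affine hull, and the cone of positive semidefinite Hilbert–Schmidt operators;
- ellipsoids, that is, images of the unit ball under bounded linear operators on $H$;
- the unit ball of $\ell^q$ in $\ell^2$, for $1<q\le2$;
- the sets $\{u\in L^2(\Omega):\|\nabla u\|_{L^q}\le1\}$, for $\Omega\subset\mathbb R^d$ open and $1<q<\infty$.

**Example 4.2.** *Every nonempty box $S=\{u\in L^2(\mu):\underline u\le u\le\overline u\}$, with measurable and possibly infinite bounds, has the shadow property.*

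Let $F=\{v:|v|\le\overline u-\underline u,\ \|v\|\le2\}$. This set is closed, bounded and convex, and it contains $K$. If $v\in F$ is nonnegative, put $v_1=\min\{v,\overline u-z\}$ and $v_2=v-v_1$. Then $z+v_1$ and $z-v_2$ lie in $S$, so $v\in S-S$. Splitting a general $v$ into positive and negative parts gives $F\subset V$.

Suppose that $\{a_n\}$ is an obstruction. Choose $v_n\in K$ with $\langle a_n,v_n\rangle\ge c>0$, and let $M$ bound $\sum_n|\langle a_n,v\rangle|$ on $F$ (Lemma 2.3). The function $g=(N^{-1}\sum_{n\le N}v_n^2)^{1/2}$ belongs to $F$, and so does its product with any measurable function bounded by $1$.

We use the standard square function argument for Banach lattices [11]. With independent random signs $\varepsilon_n$, the Cauchy–Schwarz and Khintchine inequalities give

$$cN\le\sqrt N\int\Big(\sum_{n\le N}a_n^2\Big)^{1/2}g\,d\mu\le\sqrt{2N}\;\mathbb E\int\Big|\sum_{n\le N}\varepsilon_na_n\Big|\,g\,d\mu\le\sqrt{2N}\,M .$$

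This is false for large $N$.

**Example 4.3.** *The following sets do not have the shadow property: the unit ball of $\ell^1$ in $\ell^2$, the simplex $\{w\in\ell^2:w\ge0,\ \sum_nw_n\le1\}$, and the nuclear-norm unit ball in the Hilbert–Schmidt operators on $\ell^2$.*

In the first two cases $V=\ell^1$. In the third, the map taking an operator to its diagonal sends $V$ onto $\ell^1$.

The migration model of [3, Section 5] bounds nonnegative flows either individually or in total. With countably many flows, bounds of the first kind define a set with the shadow property, while a positive bound of the second kind does not.

**Example 4.4.** *Let $\Omega=(0,1)^d$ and $S=\{u\in L^2(\Omega):\mathrm{TV}(u)\le1\}$. Then $S$ has the shadow property if and only if $d=1$.*

For $d=1$, the space $BV(0,1)$ embeds compactly in $L^2(0,1)$, so $K$ is compact. Hence $\sigma(e_n)\to0$ for every orthonormal sequence, and Lemma 3.1 excludes obstructions.

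Let $d\ge2$ and $z=0$, and fix a nonzero $\varphi\in C_c^\infty(\Omega)$. Choose disjoint open cubes $Q_n\subset\Omega$ of side $s_n=4^{-n}$. Divide $Q_n$ into subcubes of side $t_n=2^{-nd}$, which is possible because $s_n/t_n=2^{n(d-2)}$ is an integer. Let $\varphi_n$ consist of a translate of $\varphi(\cdot/t_n)$ on each subcube, and put $a_n=\partial_1\varphi_n$. Since $s_n^d=t_n^2$,

$$\|a_n\|=\|\partial_1\varphi\|>0,\qquad \mathrm{TV}(a_n)=\mathrm{TV}(\partial_1\varphi).$$

So a fixed positive multiple of $a_n$ lies in $B$, and $\inf_n\sigma(a_n)>0$.

The $\varphi_n$ have disjoint supports. Testing the total variation against the vector fields $(\sum_{n\le N}\pm\varphi_n,0,\dots,0)$ therefore gives

$$\sum_n|\langle a_n,u\rangle|\le\|\varphi\|_\infty\mathrm{TV}(u)<\infty\quad\forall u\in V .$$

Thus $\{a_n\}$ is an obstruction.

## 5. Application

We return to (1.1), with the operator available only through approximations $W_j$.

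**Assumption.**

- **(A1)** $C$ is nonempty, closed and convex, and $S=\mathrm{VIP}(W,C)\neq\emptyset$.
- **(A2)** $W$ and all $W_j$ are monotone $L$-Lipschitz maps from $C$ to $H$, and $W_j(x)\to W(x)$ for every $x\in C$.
- **(A3)** $\sum_j\|W_j(w)-W(w)\|<\infty$ for every $w\in S$.
- **(A4)** $0<\inf_j\lambda_j\le\sup_j\lambda_j<1/L$, $\ \Gamma_j\ge0$, $\ \sum_j\Gamma_j^2<\infty$, and $\psi>0$.

**Algorithm 1** (the method of [3] with an inexact operator).

*Initialization.* Take $x_0\in C$ and set $d_0=-W_0(x_0)$.

*Step 1.* Set $\Theta_j=\Gamma_j/\max\{\|d_j\|,\psi\}$ and $d_{j+1}=-W_j(x_j)+\Theta_jd_j$.

*Step 2.* Set $y_j=P_C(x_j+\lambda_jd_{j+1})$.

*Step 3.* Set $x_{j+1}=P_C(x_j-\lambda_jW_j(y_j))$, increase $j$ by one, and return to Step 1.

**Remark 5.1.** *Condition (A3) does not require the errors to be uniformly summable. For example, if $\{e_j\}$ is orthonormal, the error $j^{-1}\langle x,e_j\rangle e_j$ is summable at every $x$, but its supremum over the unit ball is not summable.*

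**Theorem 5.1.**

1. *Under (A1)–(A4), the sequence $\{x_j\}$ of Algorithm 1 is of type III with respect to $S$ and converges weakly to some $x^*\in S$. If $S$ has the shadow property, then $P_Sx_j\to x^*$ strongly.*
2. *Let $S$ be any nonempty closed convex set without the shadow property. Take $C=H$, $W=I-P_S$, $L=2$, $\Gamma_j=0$ and $\lambda_j=\lambda\in(0,1/2)$. There are $x_0$ and operators $W_j$ satisfying (A2) and (A3) for which $P_Sx_j$ does not converge to $x^*$, even weakly.*

*Proof.* (1) We adapt the usual extragradient estimate [3, 10]. Fix $w\in S$, and put

$$\epsilon_j=\|W_j(w)-W(w)\|,\qquad r_j=\|x_j-y_j\|,\qquad \Lambda=\sup_j\lambda_j,\qquad \kappa=\Lambda L<1 .$$

Applying (P3) to $P_C$ and expanding, we get

$$\begin{aligned}\|x_{j+1}-w\|^2\le{}&\|x_j-w\|^2-r_j^2-\|x_{j+1}-y_j\|^2+2\lambda_j\langle W_j(y_j),w-y_j\rangle\\&+2\langle x_j-\lambda_jW_j(y_j)-y_j,\,x_{j+1}-y_j\rangle .\end{aligned}$$

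By monotonicity and (1.1),

$$\langle W_j(y_j),w-y_j\rangle\le\langle W_j(w),w-y_j\rangle\le\epsilon_j(\|x_j-w\|+r_j).$$

By (P1) for $y_j$ and the bound $\|\Theta_jd_j\|\le\Gamma_j$,

$$\langle x_j-\lambda_jW_j(y_j)-y_j,\,x_{j+1}-y_j\rangle\le(\kappa r_j+\Lambda\Gamma_j)\|x_{j+1}-y_j\| .$$

Moreover, $(\kappa r_j+\Lambda\Gamma_j)^2\le\kappa r_j^2+\Lambda^2\Gamma_j^2/(1-\kappa)$. Young's inequality now yields

$$\|x_{j+1}-w\|^2\le(1+\Lambda\epsilon_j)\|x_j-w\|^2-\frac{1-\kappa}{2}r_j^2+\Lambda\epsilon_j+\frac{\Lambda^2(\Gamma_j^2+2\epsilon_j^2)}{1-\kappa}. \tag{5.6}$$

By (A3) and (A4), this inequality shows first that $\{x_j\}$ is bounded. It then shows that $\{x_j\}$ is of type III and that $r_j\to0$.

For $v\in C$, monotonicity and (P1) for $y_j$ give

$$\langle W_j(v),v-y_j\rangle\ge\langle W_j(y_j),v-y_j\rangle\ge-\Big(\frac{r_j}{\lambda_j}+Lr_j+\Gamma_j\Big)\|v-y_j\| .$$

Since $W_j(v)\to W(v)$, every weak cluster point $x$ of $\{x_j\}$ lies in $C$ and satisfies $\langle W(v),v-x\rangle\ge0$ for all $v\in C$. Taking $v=x+t(v'-x)$ with $v'\in C$ and letting $t\downarrow0$ shows that $x\in S$. Opial's lemma [1, Fact 1.1] gives $x_j\rightharpoonup x^*\in S$. The last claim follows from Theorem 3.1.

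(2) The operator $W$ is monotone and $1$-Lipschitz, and its zero set is $S$. Take $\{e_n\}$ and $\bar w$ from Lemmas 3.1 and 3.2. We let the iterates turn slowly through successive coordinate planes, a device familiar from Hundal's example [9].

*The operators.* Let $E_n=\operatorname{span}\{e_n,e_{n+1}\}$, and let $D_n$ be the closed disc of radius $3$ about $0$ in $E_n$. The set $S_n=S+D_n$ is closed and convex. Let $J_n$ be the skew operator that vanishes on $E_n^\perp$ and satisfies $J_ne_n=e_{n+1}$ and $J_ne_{n+1}=-e_n$.

Choose integers $N_n\ge\max\{2^{n+3},2/\lambda\}$. For $0\le\tau\le1/2$,

$$\arg(1-\tau^2+i\tau)=\arctan\tau+\arctan\tau^3\ge\tau .$$

So there is $\tau_n\in(0,2/N_n]$ such that $\mu_n=1-\tau_n^2+i\tau_n$ has argument $\pi/(2N_n)$. Divide the indices $j$ into consecutive blocks of lengths $N_1,N_2,\dots$. For $j$ in the $n$-th block, define

$$W_j(x)=x-P_{S_n}x-\frac{\tau_n}{\lambda}J_n(x-\bar w).$$

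This operator is monotone, and it is $2$-Lipschitz because $\tau_n\le\lambda$.

*Verification of (A2) and (A3).* Fix $x\in H$ and let $q_n=P_{S_n}x$. Since $S\subset S_n$, we have $\|x-q_n\|\le\operatorname{dist}(x,S)$. Any sequence with $n$-th term in $D_n$ is weakly null, so every weak cluster point of $\{q_n\}$ lies in $S$ and must equal $P_Sx$. Hence $q_n\rightharpoonup P_Sx$ and $\|x-q_n\|\to\|x-P_Sx\|$, which gives $q_n\to P_Sx$. Also $J_n(x-\bar w)\to0$. This proves (A2).

For $w\in S$, the bound $N_n\tau_n\le2$ gives

$$\sum_j\|W_j(w)-W(w)\|\le\frac2\lambda\sum_n\big(|\langle e_n,w-\bar w\rangle|+|\langle e_{n+1},w-\bar w\rangle|\big)<\infty .$$

This proves (A3).

*The iterates.* We have $1\ge|\mu_n|^{N_n}\ge(1-\tau_n^2)^{N_n}\ge1-2^{-n-1}$. Therefore the numbers

$$\rho_n=\prod_{k\ge n}|\mu_k|^{-N_k}$$

lie in $[1,2]$ and tend to $1$. Start at $x_0=\bar w+\rho_1e_1$.

During the $n$-th block, identify $\bar w+E_n$ with $\mathbb C$, so that $\bar w+e_n$ corresponds to $1$ and $\bar w+e_{n+1}$ to $i$. The map $I-P_{S_n}$ vanishes on $\bar w+D_n$. So if $x_j$ corresponds to $\zeta$ with $|\zeta|\le2$, then $y_j$ corresponds to $(1+i\tau_n)\zeta$, which has modulus at most $3$, and $x_{j+1}$ corresponds to $\mu_n\zeta$.

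By induction, the $n$-th block carries $\bar w+\rho_ne_n$ to $\bar w+\rho_{n+1}e_{n+1}$ inside $\bar w+D_n$. Consequently $x_j\rightharpoonup\bar w$, that is, $x^*=\bar w$. On the other hand,

$$\|P_S(\bar w+\rho_ne_n)-P_S(\bar w+e_n)\|\le\rho_n-1\to0 .$$

By Lemma 3.2, the shadows do not converge weakly to $x^*$. □

## 6. Conclusion

The shadow lemma of [3] extends to point-dependent errors exactly when no bounded linear operator from $H$ to $\ell^2$ maps $\operatorname{span}(S-S)$ onto $\ell^1$. When this condition fails, weak convergence of the shadows is lost as well. Under (A1)–(A4), the same condition singles out the solution sets for which the limit of the inexact extragradient method can always be recovered from its shadows.
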